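# Tail Bounds in Fork-Join Queues with Independent, Light-Tailed Service: A Short Proof and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Fork-Join (FJ) queue, a job is divided among parallel servers and finishes when its slowest task does. KhudaBukhsh, Rizk, Frömmgen and Koeppl bound the waiting and response time tails of such a queue. They assume renewal arrivals and heterogeneous servers whose service times are iid, light-tailed and independent of the arrivals. Their proof uses two martingales per server and Doob's inequality.

We prove their theorem, with the same constants, from Fubini's theorem, one induction and the union bound. The response time bound is the midpoint of the induction step for the waiting time, so it needs no separate argument. Their four scheduling theorems follow by substitution. The induction is a rearrangement of Kingman's single-server argument of 1970, and our gain over that argument is only in bookkeeping.

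## I. Introduction

Fork-Join (FJ) queues describe systems that process the parts of a job in parallel and then wait for all of them. MapReduce clusters and multipath transport protocols are standard examples. The servers share one arrival stream, so their queues are dependent and exact delay distributions are rarely available. Tail bounds are therefore a basic tool for deciding how many servers a job should use.

KhudaBukhsh, Rizk, Frömmgen and Koeppl [1] build a scheduling framework on one such result, their Theorem 1. It bounds the waiting and response time tails by sums of exponentials, one for each server. We take it as their main theorem, since their Theorems 2–5 apply it to particular service laws. The published proofs known to us [1], [2] leave the essential step to Doob's maximal inequality.

Here we instead follow the constant in front of an exponential tail bound while one job passes through a server. Adding a service time multiplies the constant by a factor $\alpha$. Subtracting an inter-arrival time multiplies it by a factor $\beta$. The decay rate is chosen so that $\alpha\beta\le 1$, and hence the constant does not grow from one job to the next.

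This note provides: **(1)** A self-contained proof of [1, Thm. 1] without martingales, stopping times or a change of measure. It assumes only that each server's service times and the inter-arrival times are mutually independent, and that $\alpha\beta\le1$. **(2)** Derivations of [1, Thms. 2–5], which concern independent random server selection and, for Poisson arrivals and stable exponential servers, scaled service times.

The claim to simplicity has a limit. Proving an exponential bound by induction over jobs is Kingman's idea [4]. Our proof is more elementary than the published proofs of the FJ theorem, but we have not found one that is simpler in substance than applying Kingman's induction to each server.

Sect. II states the main theorem. Sects. III and IV apply it to scheduling. Sect. V compares the proofs, Sect. VI covers related work, and Sect. VII concludes. The proofs are in the Appendix.

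## II. Heterogeneous Fork-Join Systems

We write $\mathbb N=\{1,2,\dots\}$, $[N]=\{1,\dots,N\}$ and $y^+=\max(y,0)$. Empty sums are zero.

### A. System description

There are $N$ work-conserving servers, each serving its tasks in order of arrival. We tag one job, give it index $0$, and number its predecessors $1,2,\dots$ backwards in time. Job $i$ needs service time $X_{n,i}$ at server $n$, and $T_i$ is the time from the arrival of job $i$ to that of job $i-1$. All these variables are finite and nonnegative.

In the *renewal model* of [1], the $T_i$ are iid, the $X_{n,i}$ are iid in $i$ for each $n$, and service times are independent of arrivals. In that model we put
$$\alpha_n(\theta)=\mathrm E[e^{\theta X_{n,1}}],\qquad \beta(\theta)=\mathrm E[e^{-\theta T_1}].$$

### B. Waiting and response times

The tagged task at server $n$ has waiting and response times
$$W_n=\sup_{k\ge0}\sum_{i=1}^k (X_{n,i}-T_i),\qquad R_n=W_n+X_{n,0}.$$
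The job waits until its last task starts and leaves when its last task ends, so
$$W=\max_{n\in[N]}W_n,\qquad R=\max_{n\in[N]}R_n. \tag{1}$$
In the renewal model, these are the steady-state variables of [1, Eq. (1)].

**Theorem 1.** *For each $n\in[N]$, suppose that $X_{n,0},X_{n,1},\dots,T_1,T_2,\dots$ are mutually independent and that $\theta_n>0$ satisfies*
$$\mathrm E[e^{\theta_nX_{n,i}}]\,\mathrm E[e^{-\theta_nT_i}]\le1\qquad\text{for all } i\in\mathbb N. \tag{2}$$
*Then, for all $\sigma\ge0$,*
$$\mathrm P(W\ge\sigma)\le\sum_{n\in[N]}e^{-\theta_n\sigma},\qquad
\mathrm P(R\ge\sigma)\le\sum_{n\in[N]}\mathrm E[e^{\theta_nX_{n,0}}]\,e^{-\theta_n\sigma}.$$

To obtain [1, Thm. 1], take the renewal model and let $\theta_n$ be the positive solution of $\alpha_n(\theta)\beta(\theta)=1$. The prefactor in the second bound is then $\alpha_n(\theta_n)$. The statement in [1] merely takes $e^{-\tilde\theta\sigma}$, with $\tilde\theta=\min_n\theta_n$, outside both sums. Its assumption of pairwise independent servers is not needed, as was already noted in [2].

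The proof tracks the constant $c$ in a bound $\mathrm P(\,\cdot>x)\le ce^{-\theta_nx}$ that holds for *all real* $x$. In the renewal model, each job takes this constant once around the cycle
$$1\ \xrightarrow{\ +X\ }\ \alpha_n\ \xrightarrow{\ -T\ }\ \alpha_n\beta\le 1\ \xrightarrow{\ (\cdot)^+\ }\ 1 .$$
The first position is the waiting time bound and the second is the response time bound. The full proof is in the Appendix.

**Example: A stable system without a positive root.** Let $X_{n,i}\equiv1$ and $T_i\equiv2$. Then $\alpha_n(\theta)\beta(\theta)=e^{-\theta}<1$ for all $\theta>0$. Thus stability does not guarantee a positive root, contrary to the remark after [1, Thm. 1]. Condition (2) holds for every $\theta_n>0$, and letting all $\theta_n\to\infty$ gives the sharp conclusions $W=0$ and $R\le1$.

## III. Scheduling Tasks by Random Server Selection

Suppose that each job uses server $n$ with probability $\pi_n\in(0,1]$, independently across jobs and independently of all service and inter-arrival times. A job that skips a server brings it no work. The resulting service time has moment generating function
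$$\alpha_n^*(\theta)=1-\pi_n+\pi_n\alpha_n(\theta).$$
As in the proof in [1], the tagged job is charged its full service time $X_{n,0}$ at every server.

**Theorem 2** ([1, Thm. 2]). *In the renewal model with this selection rule, let $\theta_n>0$ satisfy $\alpha_n^*(\theta_n)\beta(\theta_n)\le1$ for each $n$. Then, for all $\sigma\ge0$,*
$$\mathrm P(W\ge\sigma)\le\sum_{n\in[N]}e^{-\theta_n\sigma},\qquad
\mathrm P(R\ge\sigma)\le\sum_{n\in[N]}\alpha_n(\theta_n)e^{-\theta_n\sigma}.$$
*If the selection rule also applies to the tagged job, then $\alpha_n(\theta_n)$ may be replaced by $\alpha_n^*(\theta_n)\le\alpha_n(\theta_n)$.*

## IV. Scheduling with Scaled Service Times

Now a number $S\in[N]$ of servers is drawn once and then kept, and the maxima in (1) run over $[S]$. The law of $S$ is called a *strategy*. Using $S$ servers divides service times by $S^\varphi$, where $\varphi\in[0,1]$ measures the benefit of parallelization.

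Server $n$ has an unscaled rate $\mu_n$, which may itself be random. Conditionally on $(S,\mu_1,\dots,\mu_N)$, we assume the renewal model with exponential inter-arrival times of rate $\lambda$ and exponential service times of rate $S^\varphi\mu_n$. We call the system *stable* if, almost surely, $S^\varphi\mu_n>\lambda$ for all $n\in[S]$. This holds in particular when every $\mu_n>\lambda$.

### A. Homogeneous servers

**Theorem 3** ([1, Thms. 3 and 4]). *Suppose that the exponential system above is stable and that all $\mu_n$ equal a constant $\mu$. Put $\rho=\lambda/\mu$. Then, for all $\sigma\ge0$,*
$$\mathrm P(W\ge\sigma)\le e^{\lambda\sigma}\,\mathrm E\big[Se^{-\mu\sigma S^\varphi}\big],\qquad
\mathrm P(R\ge\sigma)\le \frac{e^{\lambda\sigma}}{\rho}\,\mathrm E\big[S^{1+\varphi}e^{-\mu\sigma S^\varphi}\big].$$

The case $\varphi=1$ is [1, Thm. 3]. Since $S^{1+\varphi}\le S^2$, the general case implies [1, Thm. 4].

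### B. Heterogeneous servers

**Theorem 4** ([1, Thm. 5]). *Suppose that the exponential system above is stable, and put $Y_S=\min_{n\in[S]}\mu_n$. Then, for all $\sigma\ge0$,*
$$\mathrm P(W\ge\sigma)\le e^{\lambda\sigma}\,\mathrm E\big[Se^{-Y_S\sigma S^\varphi}\big],$$
$$\mathrm P(R\ge\sigma)\le \frac{e^{\lambda\sigma}}{\lambda}\,\mathrm E\Big[S^\varphi\Big(\sum_{n\in[S]}\mu_n\Big)e^{-Y_S\sigma S^\varphi}\Big].$$

**Optimal strategy.** In [1], a strategy is optimal if it minimizes the waiting time bound. The factor $e^{\lambda\sigma}$ does not depend on the strategy, so the optimal strategies are the minimizers of $\mathrm E[Se^{-Y_S\sigma S^\varphi}]$. This is the remaining assertion of [1, Thms. 3–5].

## V. Evaluation of the Proof

**Comparison with the martingale proof.** The table lists what each proof of the main theorem uses.

| | Proof in [1] | Proof given here |
|---|---|---|
| Objects | A filtration, and two exponential martingales per server | Truncated waiting and response times |
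| Main tool | Doob's maximal inequality, cited | Fubini's theorem |
| Response time | A second martingale argument | First link of the induction step |
| Combining servers | Union bound | Union bound |

The work has not been moved into a citation. The Appendix invokes no maximal inequality and no result from queueing theory.

**Comparison with Kingman's induction.** Let $F$ be the distribution function of $X-T$ at a single server. In its usual form, Kingman's method checks that $\gamma(x)=e^{-\theta x}$ satisfies
$$1-F(x)+\int_{(-\infty,x]}\gamma(x-u)\,dF(u)\le\gamma(x),\qquad x\ge0,$$
and then bounds the waiting time tail by induction. One further convolution and the union bound would give the FJ theorem.

Our version differs in two small ways. Stating the bound on the whole real line removes the boundary term. Splitting $X-T$ into two moves puts the response time inside the induction. The underlying idea is unchanged.

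## VI. Related Work

The single-server recursion is due to Lindley [5], and the construction of the steady state as an increasing limit over the past is due to Loynes [6]. Kingman proved the exponential waiting time bound first with a martingale [3] and later by induction [4]. In risk theory the bound is Lundberg's inequality, for which the induction is a textbook proof [7]. Ciucu and Mehri [8] extend the integral inequality approach to tandem queues. Zhou, Sakhanenko and Guo [9] use a martingale to treat independent increments with different laws, so that generality in Theorem 1 is not new either.

For FJ queues, Baccelli, Makowski and Shwartz [10] obtain bounds by stochastic comparison with simpler systems. Rizk, Poloczek and Ciucu [11] give martingale tail bounds for homogeneous servers. Before [1], Fidler and Jiang [2, Thm. 1] proved the heterogeneous renewal bounds for every job, under the condition $\alpha_n\beta\le1$ and without independence between servers. They also use Doob's inequality. The closest earlier works are [1] and [2] for the statement, and [4] for the method.

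## VII. Conclusions

Under the independence assumption of Theorem 1 and condition (2), a server's waiting and response time bounds are two stages of one elementary induction. The union bound turns them into the FJ bounds of [1]. The scheduling theorems then require only the appropriate moment generating functions.

## VIII. Appendix

**Proof of Theorem 1.** Fix a server $n$, and abbreviate $\theta=\theta_n$ and $X_i=X_{n,i}$. Write $Y\preceq c$ if $\mathrm P(Y>x)\le ce^{-\theta x}$ for every real $x$. If $Y\preceq c$ and $V$ is independent of $Y$, then Fubini's theorem gives
$$\mathrm P(Y+V>x)=\int\mathrm P(Y>x-v)\,\mathrm P(V\in dv)\le c\,\mathrm E[e^{\theta V}]\,e^{-\theta x}. \tag{3}$$

Fix $m\in\mathbb N$. For $0\le i\le m$, let
$$w_i=\max_{i\le k\le m}\ \sum_{l=i+1}^k(X_l-T_l).$$
This involves only variables with index greater than $i$. Separating the empty sum from the others gives $w_{i-1}=(w_i+X_i-T_i)^+$. We have $w_m=0\preceq1$, and for $i=m,\dots,1$,
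$$w_i\preceq1\ \Longrightarrow\ w_i+X_i\preceq\mathrm E[e^{\theta X_i}]\ \Longrightarrow\ w_i+X_i-T_i\preceq1\ \Longrightarrow\ w_{i-1}\preceq1 .$$
The first implication is (3) with $V=X_i$, and it also holds for $i=0$. The second is (3) with $V=-T_i$, together with (2). The third holds because taking the positive part does not change $\mathrm P(\,\cdot>x)$ for $x\ge0$, while $e^{-\theta x}>1$ for $x<0$. The chain therefore ends with
$$w_0\preceq1,\qquad w_0+X_0\preceq\mathrm E[e^{\theta X_0}].$$

As $m\to\infty$, the events $\{w_0>x\}$ and $\{w_0+X_0>x\}$ increase to $\{W_n>x\}$ and $\{R_n>x\}$. Hence the same two bounds hold for $W_n$ and $R_n$. For $x<\sigma$, the union bound now gives
$$\mathrm P(W\ge\sigma)\le\sum_{n\in[N]}e^{-\theta_nx},\qquad
\mathrm P(R\ge\sigma)\le\sum_{n\in[N]}\mathrm E[e^{\theta_nX_{n,0}}]\,e^{-\theta_nx}.$$
Let $x\uparrow\sigma$. ∎

**Proof of Theorem 2.** Let $B_{n,i}$ be the indicator that job $i$ selects server $n$. Apply Theorem 1 with $B_{n,i}X_{n,i}$ in place of $X_{n,i}$ for $i\ge1$. The independence assumption is preserved, and (2) becomes $\alpha_n^*(\theta_n)\beta(\theta_n)\le1$. The tagged job contributes the prefactor $\alpha_n(\theta_n)$ if its service time is $X_{n,0}$, and $\alpha_n^*(\theta_n)$ if it is $B_{n,0}X_{n,0}$. Finally, $\alpha_n^*(\theta_n)\le\alpha_n(\theta_n)$ because $\alpha_n(\theta_n)\ge1$. ∎

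**Proof of Theorems 3 and 4.** Condition on $(S,\mu_1,\dots,\mu_N)$. For $n\in[S]$, put $\nu_n=S^\varphi\mu_n$ and $\theta_n=\nu_n-\lambda$, which is positive by stability. Then
$$\alpha_n(\theta_n)=\frac{\nu_n}{\nu_n-\theta_n}=\frac{\nu_n}{\lambda},\qquad
\beta(\theta_n)=\frac{\lambda}{\lambda+\theta_n}=\frac{\lambda}{\nu_n},$$
so (2) holds with equality. By Theorem 1, the conditional probabilities of $\{W\ge\sigma\}$ and $\{R\ge\sigma\}$ are at most
$$e^{\lambda\sigma}\sum_{n\in[S]}e^{-\nu_n\sigma}\qquad\text{and}\qquad\frac{e^{\lambda\sigma}}{\lambda}\sum_{n\in[S]}\nu_ne^{-\nu_n\sigma},$$
respectively. Using $\nu_n\ge S^\varphi Y_S$ in the exponents and taking expectations proves Theorem 4. Setting every $\mu_n=\mu$ gives Theorem 3. ∎
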